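# Caching Without Mobility Prediction: The Exact Storage Condition for Nested Small Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobility-aware caching reduces backhaul traffic by using the future trajectories of users. We determine how much storage can replace this knowledge in the worst case. Contents are uncoded and of equal size, and every base station has its own backhaul. Consider $F$ tiers of nested cells, where a tier-$j$ base station caches $K_j$ contents. The benchmark knows the future and caches $C_j$ contents in tier $j$. We prove that a competitive ratio independent of the network size is achievable if and only if
$$\mu=\sum_{j=1}^{F}\frac{C_j}{K_j+1}<1 .$$
The condition is necessary even for randomized algorithms, unit retrieval costs and circular cells. When it holds and requests must be served through a cache, a local deterministic algorithm has ratio $F/(1-\mu)$. On nested cells, no deterministic algorithm improves on this by more than a factor $1+1/\min_j C_j$. For arbitrarily overlapping cells with unit costs and equal capacities $K\ge FC$, we also determine the optimal deterministic ratio exactly, and the randomized ratio up to an absolute constant factor. The lower bounds use very large networks.

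## I. Introduction

Cellular operators add capacity by placing smaller cells inside larger ones. A mobile user (MU) can then reach several base stations (BSs), for instance one macro, one pico and one femto BS. Backhaul links are often the bottleneck of such networks, and caching at the BSs relieves them.

Guan et al. [1] argued that caching decisions should follow the mobility of the MUs. Their algorithm MobiCacher approximates the best caching utility within a factor $F$, the largest number of BSs that an MU can reach. They assume that trajectories are known and that cached contents are never replaced, and they leave uncertain trajectories as future work.

We drop both assumptions. An *online* algorithm sees a location only when a request is made there, and it may replace contents at the price of backhaul traffic. We compare it with a benchmark that knows all trajectories and requests. For one cache, Sleator and Tarjan [5] showed that doubling the storage brings an online algorithm within a factor two of this benchmark. We ask what the corresponding law is for a network.

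Let a tier-$j$ BS have online capacity $K_j$ and benchmark capacity $C_j$, and put $\mu=\sum_j C_j/(K_j+1)$. For equal-sized uncoded contents, unit retrieval costs and requests served through a cache, we prove the following.

1. **Storage condition.** If $\mu<1$, ratio $F/(1-\mu)$ is achievable on every $F$-tier network of nested cells. If $\mu\ge1$, no ratio holds for all such networks, even with randomization (Theorems V.2 and VI.1(a)).
2. **Ratio.** If $\mu<1$, no deterministic algorithm achieves a ratio below $\frac{C_{\min}}{C_{\min}+1}\cdot\frac{F}{1-\mu}$ on all such networks, where $C_{\min}=\min_jC_j$ (Theorem VI.1(b)).
3. **Arbitrary overlap.** Suppose that an MU reaches at most $F$ BSs, all with capacities $K$ and $C$, where $K\ge FC$. The optimal deterministic ratio over these networks is exactly $FK/(K-FC+1)$. The optimal randomized ratio is $\Theta\big(F(1+\ln\frac{K+1}{K-FC+1})\big)$ (Theorems V.3 and VI.6).

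The main contribution is the lower bound for nested cells. Cells of the same tier are disjoint, so one might expect these networks to be much easier than general ones. In fact they need exactly the same storage. For $F\ge2$, this remains true when the algorithm knows which content each MU requests in each time slot, so that only mobility is hidden.

Sec. II reviews earlier work and Sec. III gives an example. Sec. IV formulates the problem. Sec. V presents the algorithms, Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Static placement in overlapping caches was studied in [2] and extended to known trajectories in [1]. Replacement policies for overlapping cells were analyzed under stochastic requests in [3], [4]. We make no stochastic assumption.

For a single cache, the optimal deterministic ratio is $K/(K-C+1)$ [5], and randomization makes it logarithmic [6], [7]. Chrobak et al. [9] let each request name the cache slots that may serve it. Hwang [10] recently obtained ratio $(k+1)\ln(2k)$ in that model, where $k$ is the total number of slots. These bounds use no extra storage and grow with the network. The laminar case of [9] also differs from ours: our cells are nested, but our reachable sets cross.

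The closest work is by Gupta, Kumar and Panigrahi [11] on the weighted $k$-server problem on a uniform metric. In our terms, they have a single set of $F$ BSs with different retrieval costs. They obtain a randomized ratio of $O(F^2\log F)$ with $2F$-fold storage. Theorem V.2 improves this to a deterministic ratio of $2F$. They also show that a linear relaxation has an unbounded integrality gap with $(F-\varepsilon)$-fold storage. We borrow the nested loops of their gap instance. A gap alone gives no online lower bound, because the benchmark must also store whole contents. Most of Sec. VI serves to overcome this.

Li et al. [12] studied cooperating caches in an ultrametric of depth $d$, which is a different model. Storage linear in $d$ gives a constant ratio there, and $b$-fold storage forces ratio $\Omega(\log(d/b))$. Our lower bound is unbounded at a fixed depth and locates the boundary exactly. For fractional caches, $(1+\varepsilon)$-fold storage already gives a size-independent ratio [13], so our condition is specific to uncoded caching.

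Our algorithms combine known ideas: Landlord credits [8], raising all variables of a covering constraint together [11], [14], copying to every reachable cache [3], and a potential argument resembling that of [15]. In the lower bounds, averaging over benchmark strategies comes from [18]. Revealing relative colors late appears in online recoloring [16]. The randomized factor $F$ in Theorem VI.6 has an analogue for $F=2$ in online vertex cover [17].

## III. Motivation

Consider one macro cell containing two groups of $n$ disjoint small cells. Every BS can cache one object, and the macro cache is initially empty. An MU who wants $O_1$ tours the first group while an MU who wants $O_3$ tours the second. They repeat their tours at least $n+1$ times. Table I gives the least number of retrievals for different initial contents of the small cells.

*Table I: Retrievals needed to serve the tours*

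| | Group 2 holds $O_3$ | Group 2 holds $O_4$ |
|---|---|---|
| Group 1 holds $O_1$ | $0$ | $1$ |
| Group 1 holds $O_2$ | $1$ | $n+1$ |

The macro BS can make up for one badly prepared group but not for two. It thus couples cells that do not overlap. One such event costs only a constant per cell. We will force arbitrarily many retrievals per cell while the benchmark fills each small cell only once.

The resulting storage condition is sharp. For two tiers with $C_1=C_2=100$, the capacities $(K_1,K_2)=(200,200)$ suffice and $(199,199)$ do not. If the macro cache stays at $100$, each small cell needs $10{,}100$ slots.

## IV. Online Content Caching Problem

### A. Assumptions

- Contents have equal size and are stored whole. Caches start empty.
- Any BS may retrieve any content over its own backhaul at any time. Eviction is free.
- The requests of a time slot are handled in sequence. MUs may move arbitrarily between slots.
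- The online algorithm knows the network and the library. Its computation and communication are unrestricted.

### B. Problem Formulation

A network is a finite set of BSs together with a family of nonempty *reachable sets*, each of size at most $F$. A request $e$ specifies a reachable set $S_e$, a content $l_e$ and a miss cost $c_e\in(0,\infty]$. It is either served by a BS of $S_e$ that holds $l_e$, possibly after a retrieval, or missed at cost $c_e$. Retrieving $l$ into BS $f$ costs $w_{f,l}>0$.

In the *unit model*, all $w_{f,l}=1$ and all $c_e=\infty$. The network cost of [1] is the miss cost of a static placement when each MU requests each content in each slot, with the normalized costs as miss costs.

BS $f$ has capacity $K_f\ge1$ for the online algorithm and $C_f\ge1$ for the benchmark. Let ALG be the online cost and OPT the least benchmark cost. An algorithm is *$\rho$-competitive* on a network if
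$$\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}+\beta$$
for every request sequence fixed in advance. The constant $\beta$ may depend on the network and the library. Define
$$\mu=\max_{S}\sum_{f\in S}\frac{C_f}{K_f+1},$$
where $S$ ranges over the reachable sets.

A *hierarchy* is a rooted tree of BSs with tiers $1,\dots,F$ and with the root in tier 1. Its reachable sets are the paths that start at the root, and its capacities $K_j,C_j$ depend only on the tier. Every hierarchy has circular cells: draw the children of each BS as disjoint discs inside its own disc.

We prove our lower bounds in the unit model. They carry over to two variants.

*Discarding after use.* Suppose that a content may be used once and discarded at cost 1, as in [1]. Present every request twice. If an algorithm misses both copies, it could instead retrieve the content, serve it and restore its cache, at cost at most 2.

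*Known demand.* Let $F\ge2$. For each content, create one MU that requests it in every slot, and one new home BS, which is a new leaf in the case of a hierarchy. Realize each request as a slot in which the corresponding MU is at the requested location and all others are at home. This adds at most the library size to OPT. An online algorithm for the new instance can be simulated on the old one at no greater cost.

## V. Online Solution

We keep a *credit* $z_{f,l}\in[0,w_{f,l}]$ for each BS and content, initially zero. Two operations change the credits.

- A *raise* during request $e$ adds the same amount to $z_{f,l_e}$ for all $f\in S_e$. The total amount $\alpha_e$ is at most $c_e$.
- A *tax* of $\lambda$ at $f$ lowers each credit of $f$ by at most $\lambda$.

Let $A=\sum_e\alpha_e$ and $A_f=\sum_{e:f\in S_e}\alpha_e$, and let $\Lambda_f$ be the total tax at $f$.

**Lemma V.1.** $\mathrm{OPT}\ge A-\sum_fC_f\Lambda_f$.

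*Proof.* Let $\Psi\ge0$ be the sum of $w_{f,l}-z_{f,l}$ over the pairs $(f,l)$ cached by the benchmark. Initially $\Psi=0$. Perform the operations of each request at the moment when the benchmark serves or misses it.

A benchmark retrieval increases $\Psi$ by at most its cost, and an eviction does not increase it. A tax of $\lambda$ at $f$ increases $\Psi$ by at most $C_f\lambda$. If the benchmark serves $e$, the raises decrease $\Psi$ by at least $\alpha_e$. Otherwise the benchmark pays $c_e\ge\alpha_e$. Summing these changes proves the lemma. ∎

**Algorithm 1: handling a request $(S,l,c)$**

1. Set $\alpha\leftarrow0$.
2. While no BS in $S$ holds $l$ and $\alpha<c$:
   - (a) Increase $\alpha$ and all $z_{f,l}$, $f\in S$, by $\min\{c-\alpha,\ \min_{f\in S}(w_{f,l}-z_{f,l})\}$.
   - (b) Choose $f\in S$ with $z_{f,l}=w_{f,l}$. If there is none, leave the loop.
   - (c) If $f$ is full, take the credits at $f$ of $l$ and of the $K_f$ cached contents, and subtract their minimum from each. Evict a cached content of credit zero, if there is one.
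   - (d) If $f$ has a free slot, retrieve $l$ into $f$.
3. Serve the request if possible, and otherwise pay $c$.

Only the BSs in $S$ take part. The loop terminates, because an iteration that does not end it lowers the credits of all contents cached at some $f\in S$ by $w_{f,l}$.

**Theorem V.2.** *On any network with $\mu<1$ and any costs, Algorithm 1 is $(F+1)/(1-\mu)$-competitive. If all $c_e=\infty$, it is $F/(1-\mu)$-competitive.*

*Proof.* A content is evicted only at credit zero, and it is retrieved only after its credit has reached $w_{f,l}$. Retrievals therefore cost at most $\sum_fA_f\le FA$. A miss occurs only when $\alpha_e=c_e$, so misses cost at most $A$.

A tax of $\lambda$ at $f$ removes $(K_f+1)\lambda$ credit, so $\Lambda_f\le A_f/(K_f+1)$. Hence
$$\sum_fC_f\Lambda_f\le\sum_e\alpha_e\sum_{f\in S_e}\frac{C_f}{K_f+1}\le\mu A.$$
Lemma V.1 now gives $\mathrm{OPT}\ge(1-\mu)A$. ∎

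For equal capacities with $K\ge FC$, write
$$g=K+1-FC,\qquad r=(K+1)/g .$$

**Theorem V.3.** *In the unit model with equal capacities $K\ge FC$, every network has a deterministic $FK/g$-competitive algorithm and a randomized $4F(1+\ln r)$-competitive algorithm.*

*Proof.* The deterministic algorithm acts only on a *fault*, when no BS of $S_e$ holds $l_e$. Every BS of $S_e$ then retrieves $l_e$, evicting in first-in-first-out order.

The *age* of a cached content is the number of later retrievals at its BS. An uncached content has age $K$. Let $\Phi$ be the total age of the pairs cached by the benchmark. A benchmark retrieval increases $\Phi$ by at most $K$. On a fault, one term falls from $K$ to $0$, and at most $FC-1$ terms increase by one. There are thus at most $K\cdot\mathrm{OPT}/g$ faults, each of cost at most $F$.

The randomized algorithm raises credits until some $f\in S_e$ has $z_{f,l_e}=1$. It assigns the request to such an $f$ by a fixed rule. Each BS splits its assigned requests greedily into *phases*, which are maximal runs with at most $K$ distinct contents. When a request opens a phase other than the first, the BS lowers all its credits by $1/2$, stopping at zero.

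This assignment is deterministic. Each BS serves its own requests by the randomized marking algorithm. By [6], a complete phase with $m$ contents absent from the preceding phase has expected cost at most $m(1+\ln(K/m))$. This expression increases with $m$ on $[1,K]$, so it is at most $\max(g,m)(1+\ln r)$. The first and last phases cost at most $K$ each.

Consider the tax that closes such a phase. The $K$ contents of the phase and the content that opens the next one have credit at least $1/2$. So do all contents of the preceding phase, except possibly its first. The credit removed, minus $FC/2$, is therefore at least
$$\tfrac12\max(g,\ g+m-2)\ge\tfrac14\max(g,m).$$
For the first tax at a BS this difference is nonnegative. Lemma V.1 gives $F\cdot\mathrm{OPT}\ge\sum_f(A_f-FC\Lambda_f)$, which is at least the sum of these differences. ∎

## VI. Performance Limits

We now prove the main result.

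**Theorem VI.1.** *Fix positive integers $F$ and $K_j,C_j$ for $1\le j\le F$. In the unit model, the following hold.*

*(a) If $\mu\ge1$, then for every $\rho$ there are a finite hierarchy and a finite library on which no randomized online algorithm is $\rho$-competitive.*

*(b) If $\mu<1$ and $\rho<\frac{C_{\min}}{C_{\min}+1}\cdot\frac F{1-\mu}$, then there are a finite hierarchy and a finite library on which no deterministic online algorithm is $\rho$-competitive.*

The benchmark will give each request a label on a circle, and the label will decide which tier serves it. Labels are sums of many terms that are fixed one at a time. Each new term lets us combine BSs that the online algorithm has prepared badly, while their labels stay evenly spread.

### A. Two Tools

Write $[M]=\{1,\dots,M\}$. A *line* $\ell$ of $[M]^d$ in direction $k$ is obtained by fixing all coordinates except the $k$th. Its point with $k$th coordinate $x$ is denoted by $\ell[x]$.

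**Lemma VI.2.** *Let $V=Y\times[M]^d$ be finite, let $q\le M$, and color a set $X\subseteq V$ with $Q$ colors. Fix a direction. Draw a color $s$ and an injection $p:[q]\to[M]$ uniformly and independently. For $y\in Y$ and a line $\ell$ in that direction, call $(y,\ell)$ good if all $q$ points $(y,\ell[p(i)])$ lie in $X$ and have color $s$. The expected number of good pairs is at least*
$$\gamma\Big(|X|-\frac{qQ}{M}|V|\Big),\qquad\text{where }\gamma=\frac1{QM^{q+1}}.$$

*Proof.* The pairs with fewer than $qQ$ points of $X$ contain at most $qQ|V|/M$ such points in total. Hence at least $(|X|-qQ|V|/M)/M$ pairs contain $qQ$ or more. Each of these has $q$ points of one color, so it is good with probability at least $1/(QM^q)$. ∎

The *swap rule* serves a sequence over $m$ contents with $h<m$ slots. It starts with the first term and $h-1$ uniformly random other contents. An absent term replaces the preceding term in its slot.

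**Lemma VI.3.** *On a fixed sequence, each term after the first causes a retrieval under the swap rule with probability at most $(m-h)/(m-1)$.*

*Proof.* Each step applies to the cached set the transposition of two consecutive terms, or the identity if they are equal. The cache therefore always holds the current term and a uniformly random $(h-1)$-subset of the other contents. ∎

### B. Network and User Mobility Model

Put $L_j=K_j+1$. Let $W_j$ be the set of words $(i_1,\dots,i_j)$ with $0\le i_t<L_t$. The library is $W_F$. For integers $R_j,M_j,d_j$ chosen below, define
$$G_j=[M_j]^{d_j}\times[R_j],\qquad V_j=G_2\times\dots\times G_j .$$
Both $W_0$ and $V_1$ consist of the empty tuple.

The BSs of tier $j$ are the pairs $(b,v)\in W_{j-1}\times V_j$, and $v$ is the *address* of the BS. Deleting the last components of $b$ and $v$ gives the parent. A request *at a leaf* has the path to that leaf as its reachable set.

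Requests are generated by nested *calls*. In a $j$-call, each tier-$j$ BS $(b,v)$ has *ports* numbered $0,\dots,L_j-1$. Port $i$ is a set of requests at leaves of the subtree of $(b,v)$, all for one content. This content begins with the word $(b,i)$ and does not depend on $v$. In particular, the ports of a BS have distinct contents.

An *epoch* is one $F$-call, in which port $i$ of leaf $(b,v)$ is the single request for content $(b,i)$ at that leaf.

A 1-call makes $R_1$ *passes*. Each pass issues all requests in all ports of the root.

For $j\ge2$, a $j$-call has $R_j$ *rounds*, each of which proceeds as follows.

1. Take the next direction $k\in[d_j]$ that tier $j$ has not used in this epoch.
2. Draw, uniformly and independently, a function $s:W_{j-1}\to\{0,\dots,L_j-1\}$ and an injection $p:W_{j-1}\to[M_j]$.
3. For each line $\ell$ in direction $k$, execute a $(j-1)$-call with the following ports. For $u\in V_{j-1}$, $t\in[R_j]$ and $b\in W_{j-1}$, put
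$$v_b(u,\ell,t)=\big(u,(\ell[p(b)],t)\big)\in V_j.$$
If $b=(b',i)$, then port $i$ of BS $(b',u)$ is the union over $t$ of port $s(b)$ of its children $(b,v_b(u,\ell,t))$.

Let $N_j$ be the number of $j$-calls in an epoch. Once all $R_j$ and $M_j$ are chosen, we set, for $j=F,\dots,2$,
$$N_F=1,\qquad d_j=N_jR_j,\qquad N_{j-1}=N_jR_jM_j^{d_j-1}.$$
Each direction is then used exactly once per epoch. Since $N_{j-1}\le N_j|G_j|$, we have
$$N_j|V_j|\le|V_F|\quad\text{for all }j.\tag{1}$$

### C. Cost of an Online Algorithm

Fix a deterministic algorithm. We may assume that it acts only while handling a request.

At the start of a $j$-call, each tier-$j$ BS takes as its *target* the first of its port contents that it does not hold. One exists because $L_j>K_j$. If a BS retrieves its target while a request is handled, it *advances*: after that request it chooses a target again by the same rule. Thus no BS holds its target between requests, and each advance accounts for a distinct retrieval.

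We also use a *filtered* version of the process. It issues a request only if its content is the target of all $F$ BSs on its path, and skips the request otherwise.

Consider a $j$-call. A request in one of its ports is *exposed* if every BS of tier greater than $j$ on its path had the requested content as its target when the call began, and has not advanced since. An address $v\in V_j$ is *live* if, for every $b\in W_{j-1}$, every port of $(b,v)$ contains an exposed request. The live set can only shrink during the call. In an $F$-call, all addresses stay live.

**Lemma VI.4.** *For every $j$, $\varepsilon\in(0,1)$ and $B\ge1$, there are $R_1,\dots,R_j$ and $M_2,\dots,M_j$ with the following property. For every choice of the parameters of later tiers, every deterministic algorithm and every $j$-call, conditional on the past,*
$$\mathbb E|X_{\rm end}|\le\varepsilon|V_j|+\mathbb E[Z]/B.$$
*Here $X_{\rm end}$ is the live set at the end of the call, and $Z$ is the online cost during the call. This holds with or without filtering.*

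*Proof.* For $j=1$, take $R_1=\lceil B\rceil$. Suppose that the only address is live at the end. In any pass, the port that is the root's target at the start of the pass contains an exposed request. When the turn of this request comes, either the root has advanced in this pass, or the request is issued and no BS on its path holds the content. Each pass thus costs at least one, and $Z\ge B$.

For $j\ge2$, set
$$q=|W_{j-1}|,\qquad Q=L_j^{\,q},\qquad M_j=\lceil2qQ/\varepsilon\rceil,$$
$$\gamma=\frac1{QM_j^{q+1}},\qquad R_j=\Big\lceil\max\Big(\frac4{\gamma\varepsilon},\frac{2B}\gamma\Big)\Big\rceil .$$
Choose the parameters of the earlier tiers by induction, with $\varepsilon'=\gamma\varepsilon/4$ and $B'=R_j$. None of these choices depends on the dimensions $d_i$.

Consider one round, and condition on everything before it. Let $X$ be the live set at its start, $Z'$ its cost, and $D$ the number of addresses that cease to be live during it. Color $v\in X$ by the function that maps $b$ to the number of the target port of $(b,v)$. Apply Lemma VI.2 with $Y=V_{j-1}\times[R_j]$. The expected number of good triples $(u,\ell,t)$ is at least
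$$\gamma\big(|X|-\varepsilon|V_j|/2\big).\tag{2}$$

Call a good triple *spoiled* if, for some $b$, the address $v_b(u,\ell,t)$ ceases to be live during the round or the BS $(b,v_b(u,\ell,t))$ advances during the round. Different triples use disjoint sets of addresses, so at most $D+Z'$ are spoiled.

Now let $(u,\ell,t)$ be good and unspoiled. For each $b=(b',i)$, port $s(b)$ of $(b,v_b(u,\ell,t))$ contains a request that stays exposed throughout the round. That BS has the content of this request as its target and does not advance. The request is therefore also exposed throughout the $(j-1)$-call for $\ell$, where it belongs to port $i$ of $(b',u)$. Since this holds for every $b$, the address $u$ is live at the end of that call.

Each pair $(u,\ell)$ belongs to $R_j$ triples. By induction, the expected number of good unspoiled triples is at most
$$R_j\Big(M_j^{d_j-1}\varepsilon'|V_{j-1}|+\frac{\mathbb E[Z']}{R_j}\Big)\le\varepsilon'|V_j|+\mathbb E[Z'].$$
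Comparing with (2) gives
$$\gamma\big(|X|-3\varepsilon|V_j|/4\big)\le\mathbb E[D]+2\,\mathbb E[Z'].$$

We sum over the rounds. Always $X\supseteq X_{\rm end}$, and the values of $D$ total at most $|V_j|$. Hence
$$R_j\gamma\big(\mathbb E|X_{\rm end}|-3\varepsilon|V_j|/4\big)\le|V_j|+2\,\mathbb E[Z].$$
The choice of $R_j$ completes the proof. ∎

Apply the lemma with $j=F$ and $\varepsilon=1/2$. From any initial caches, the online cost $Z$ of an epoch satisfies
$$\mathbb E[Z]\ge B|V_F|/2.\tag{3}$$

### D. Cost of the Benchmark

Fix all draws of an epoch. Suppose that the tier-$j$ round with direction $k$ drew $(s,p)$. Define $\pi_{j,k}:[M_j]\to\mathbb R/\mathbb Z$ by
$$\pi_{j,k}(p(b))=\frac{i}{L_{j-1}}-\frac{s(b)}{L_j}\qquad\text{for }b=(b',i)\in W_{j-1},\tag{4}$$
and by zero elsewhere. This is well defined because $p$ is injective. For an address $v=((x_2,t_2),\dots,(x_j,t_j))$, put
$$\chi(v)=\sum_{a=2}^{j}\sum_{k=1}^{d_a}\pi_{a,k}(x_{a,k}).$$

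Let $\theta$ be uniform on $\mathbb R/\mathbb Z$. The request for content $(b,i)$ at leaf $(b,v)$ has the *label* $\theta+\chi(v)+i/L_F$. Neither the requests nor the targets depend on $\theta$.

**Lemma VI.5.** *For each $j$-call there is a constant $c$, independent of $\theta$, such that all requests in port $i$ of any tier-$j$ BS $(b,v)$ have label*
$$\theta+c+\chi(v)+i/L_j .$$

*Proof.* For $j=F$, take $c=0$. Assume the claim for a $j$-call, and consider its subcall for a line $\ell$ in direction $k$. For $b=(b',i)$, the requests in port $i$ of $(b',u)$ have label
$$\theta+c+\chi(u)+c_\ell+\pi_{j,k}(p(b))+s(b)/L_j ,$$
where $c_\ell$ is the contribution of the fixed coordinates of $\ell$. By (4), the last two terms sum to $i/L_{j-1}$. The claim holds with the constant $c+c_\ell$. ∎

Thus the port labels of every BS are equally spaced on the circle in every call.

*Proof of Theorem VI.1.* Partition the circle into half-open arcs $I_1,\dots,I_F$. The benchmark serves a request with label in $I_j$ from the tier-$j$ BS on its path. By construction, the request lies in a port of that BS in the current $j$-call.

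Filling every tier-$j$ cache once per $j$-call, for all $j$, costs at most $\Gamma|V_F|$ per epoch by (1). Here
$$\Gamma=\sum_jC_j|W_{j-1}|$$
depends only on the capacities, and not on $B$.

(a) Give $I_j$ length $C_j/(\mu L_j)\le C_j/L_j$. By Lemma VI.5, at most $C_j$ ports of a tier-$j$ BS have labels in $I_j$. The BS retrieves their contents at the start of the call and needs nothing else. The benchmark thus pays at most $\Gamma|V_F|$ per epoch.

Run $T$ independent unfiltered epochs. This sequence does not depend on the algorithm, so (3) also holds for a randomized algorithm, by conditioning on its random bits. We obtain
$$\mathbb E[\mathrm{ALG}]\ge TB|V_F|/2,\qquad \mathrm{OPT}\le T\Gamma|V_F|.$$
Choosing $B>2\rho\Gamma$ and letting $T\to\infty$ rules out ratio $\rho$.

(b) Use filtered epochs. In an epoch of online cost $Z$, choose a tier $j$ with at most $Z/F$ advances. Give $I_j$ length $C_j/L_j+1-\mu$, and give every other $I_a$ length $C_a/L_a$. The other tiers are handled as in (a).

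Consider a tier-$j$ BS in one call, and let $m$ be the number of its ports with labels in $I_j$. Then
$$m\ge C_j,\qquad\mathbb E_\theta[m-C_j]=(1-\mu)L_j.$$
Because of filtering, the BS only has to hold its current target, and only when the target is one of these $m$ ports. If $m=C_j$, it holds all of them. Otherwise it applies the swap rule to the subsequence of its targets that lie among them.

Shifting $\theta$ by $1/L_j$ permutes the port labels cyclically and preserves $m$. Given $m$, any fixed port is therefore among the $m$ with probability $m/L_j$. By Lemma VI.3, the expected cost per advance, beyond the initial filling, is at most
$$\mathbb E_\theta\Big[\frac m{L_j}\cdot\frac{m-C_j}{m-1}\,;\ m>C_j\Big]\le\Big(1+\frac1{C_j}\Big)(1-\mu).$$

Put $\kappa=(1+1/C_{\min})(1-\mu)/F$. Some benchmark solution then pays at most $\Gamma|V_F|+\kappa Z$ for the epoch. Over $T$ epochs, (3) gives
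$$\mathbb E[\mathrm{OPT}]\le(2\Gamma/B+\kappa)\,\mathbb E[\mathrm{ALG}],$$
and $\mathbb E[\mathrm{ALG}]\to\infty$ as $T\to\infty$. Since $\rho\kappa<1$, a sufficiently large $B$ rules out ratio $\rho$. ∎

### E. Arbitrarily Overlapping Cells

Without nesting, a single grid suffices to match Theorem V.3.

**Theorem VI.6.** *Consider the unit model with equal capacities $K\ge FC$. For every $\rho<FK/g$, there are a network and a library with no $\rho$-competitive deterministic algorithm. For every*
$$\rho<F\max\{1,\ \ln r-\ln(1+\ln r)-1\},$$
*there are a network and a library with no $\rho$-competitive randomized algorithm.*

*Proof.* The BSs are the $n=M^d$ points of $[M]^d$, and any $F$ points on a line form a reachable set. An epoch has at most $d$ rounds. Round $k$ chooses an injection $p:[F]\to[M]$. It uses only the sets $\{\ell[p(1)],\dots,\ell[p(F)]\}$ for lines $\ell$ in direction $k$.

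Put $\pi_k(p(i))=i$, and let $\pi_k$ be zero elsewhere. Give BS $v$ the class $\theta+\sum_k\pi_k(v_k)\bmod F$, where $\theta$ is uniform modulo $F$. Every requested set contains all $F$ classes.

In the benchmark, each BS simulates a virtual cache of $h=FC$ slots, split into $F$ blocks of size $C$. It stores the block of its own class. A request is served if its BSs have identical virtual caches that contain the content. Each virtual retrieval is a real one with probability $1/F$. As before, repeating epochs removes the additive constant, so it suffices to compare costs in one epoch. Fix $\delta\in(0,1)$ and an integer $T$.

*Deterministic algorithms.* Use $K+1$ contents. Each BS starts with an absent content as its target and advances as in Sec. VI-C. It is *active* until it has advanced $T$ times. Color each active BS by its history of targets in the epoch. This needs at most $Q=(K+1)^{T+1}$ colors. Let $M=\lceil2FQ/\delta\rceil$, and take $\gamma$ from Lemma VI.2 with $q=F$.

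While at least $\delta n$ BSs are active, some choice of color and injection gives at least $\gamma\delta n/2$ good lines. Request the common target on each of them. On each good line, an active BS advances during the round. At most $nT$ advances are made by active BSs, so $d=\lceil2T/(\gamma\delta)\rceil$ rounds suffice. When the process stops, $\mathrm{ALG}\ge(1-\delta)nT$.

The virtual cache of a BS follows the swap rule on its history, up to its $T$th advance, and is updated between rounds. All BSs use the same random seed, so equal histories give identical virtual caches. By Lemma VI.3,
$$\mathrm{OPT}\le nC+\frac{nTg}{FK}.$$
Taking $T$ large and $\delta$ small proves the first claim.

*Randomized algorithms.* Use $L>K$ contents. An epoch has $T$ stages, each with an independent uniform content $l$. Let $M=\lceil2F/\delta\rceil$, $\gamma=M^{-F-1}$, $R=\lceil2/(\gamma\delta)\rceil$ and $d=TR$. A stage has $R$ rounds. Each round draws $p$ uniformly and requests $l$ on every line in its direction.

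Let $X$ be the set of BSs that have not held $l$ at any time in the stage. Initially $\mathbb E|X|\ge n(1-K/L)$. By Lemma VI.2 with one color, a round decreases $|X|$ in expectation by at least $\gamma(|X|-\delta n/2)$. The total decrease is at most $n$, so $\mathbb E|X|\le\delta n$ at the end of the stage. Therefore
$$\mathbb E[\mathrm{ALG}]\ge nT(1-K/L-\delta).$$

All BSs simulate the same virtual cache. It needs at most $T$ retrievals, so $\mathrm{OPT}\le nT/F$. Taking $L$ large and $\delta$ small gives the bound $F$.

For the other bound, split the $T$ contents greedily into maximal runs with at most $h$ distinct contents. Keeping the virtual cache full, each run after the first needs at most $L-h$ retrievals. Run lengths are independent and identically distributed, with mean $\sum_{i=1}^hL/(L-i)$. Let $T\to\infty$ and $\delta\to0$. By the elementary renewal theorem, the ratio is at least
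$$F\,\frac{L-K}{L-h}\sum_{i=1}^h\frac1{L-i}\ \ge\ F\,\frac{L-K}{L-h}\,\ln\frac L{L-h}.$$
Take $L=K+\lceil g\ln r\rceil$, so that $L-h\le g(1+\ln r)$. The last expression is then at least
$$F\,\frac{\ln r}{1+\ln r}\,\ln\frac r{1+\ln r}\ \ge\ F\big(\ln r-\ln(1+\ln r)-1\big).\qquad∎$$

## VII. Summary and Future Work

For equal-sized uncoded contents in nested cells, extra storage can replace knowledge of mobility, up to a factor independent of the network size, exactly when $\sum_jC_j/(K_j+1)<1$. Under this condition, a local algorithm is within a factor $1+1/C_{\min}$ of the best deterministic ratio in the unit model. For arbitrary overlap and equal capacities, Theorems V.3 and VI.6 extend the classical deterministic and randomized paging bounds to networks.

Our hard hierarchies have cells of very different radii, and their size is a tower of exponentials whose height grows with $F$. They rule out size-independent guarantees, but they do not predict the behavior of a particular deployment. Two questions remain open for hierarchies: how fast the ratio grows with the network size when $\mu\ge1$, and what the optimal randomized ratio is when $\mu<1$.
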